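# The Limits of State Entropy Regularization for Obstacle-Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents trained with state entropy regularization have been observed to get around obstacles that were absent in training, but the known robustness guarantees do not cover obstacles. We determine how strong such a guarantee can be. In every $n\times n$ maze with moves to the right and upward, the regularized optimum passes any avoidable wall with probability at least $\exp(-\frac12\log^2 n+\log n\log\log n-O(\log n))$. This quasi-polynomial rate is tight up to polynomial factors. One maze enforces it for every combination of state and policy entropy, although another policy passes with probability $1/2$ at no cost in reward. We also quantify the role of rollouts. When the entropy is estimated from polynomially many rollouts, the tight rate falls to $\exp(-\Theta(\sqrt n))$. Recovering the quasi-polynomial rate takes $n^{(1/2+o(1))\log n}$ rollouts per estimate.

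## 1 Introduction

Entropy regularization is a common route to robustness in reinforcement learning (RL). Ashlag et al. [1] proved that regularizing with the entropy of the state distribution solves a reward-robust problem, and derived a performance bound under kernel uncertainty. Their experiments show two further effects. State entropy protects against a wall placed across the usual path much better than policy entropy does, and this advantage shrinks when the entropy is estimated from few rollouts.

Neither effect follows from their theorems. The uncertainty set in [1, Theorem 3.3] constrains the ratios of nominal to perturbed state occupancies. An obstacle makes a visited state unreachable, so it lies outside this set for every finite budget. Their impossibility result [1, Theorem 4.1] excludes an exact identity between regularized and robust values, but it allows the regularized optimum to be nearly as robust as any policy. How much protection against an obstacle does state entropy guarantee, and how many rollouts does that protection need?

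Intuitively, state entropy sends more probability along a bypass until the bypass is as crowded, in geometric mean, as the alternatives joining the same endpoints. A short bypass can therefore be rarer than a somewhat longer one by a polynomial factor. These factors can compound over logarithmically many length scales. We show that this happens, and that nothing worse does.

Our contributions are the following (see Table 1).

- Section 3 proves *guarantees* against obstacles, for arbitrary rewards:
  - a quasi-polynomial bound for walls in mazes (Section 3.1), and its counterpart for finitely many rollouts (Section 3.2);
  - a quasi-polynomial bound for one blocked state in any deterministic layered task (Section 3.3).
- Section 4 proves the matching *limitations*:
  - no choice of state and policy entropy temperatures improves the maze bounds, either with exact entropy (Section 4.1) or with finitely many rollouts (Section 4.2);
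  - the bound for one blocked state is tight, and two blocked cells already cause exponential failure (Section 4.3).

Section 5 discusses earlier work. Appendix A contains the proofs.

| Policy | Worst-case $\log(1/\text{survival probability})$ |
|---|---|
| Most robust policy | at most $\log 2$ |
| Policy entropy | $\Theta(n)$ |
| State entropy, $2\le N\le n^{O(1)}$ rollouts | $\Theta(\sqrt n)$ |
| State entropy, $\log N\sim\frac\theta2\log^2n$, $0<\theta<1$ | $n^{\sqrt{1-\theta}/2+o(1)}$ |
| Exact state or state-action entropy | $\frac12\log^2n-\log n\log\log n+O(\log n)$ |

*Table 1: Robustness to one avoidable rectangular obstacle in a maze of size $n$. Adding policy entropy at any temperature does not improve the last three rows.*

## 2 Preliminaries

**Notation.** Logarithms are natural and $\mathcal H$ is Shannon entropy. The letters $C,c$ denote positive absolute constants that may change between occurrences. The size parameters $n$ and $S$ are assumed sufficiently large. We write
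$$\Phi(n):=\tfrac12\log^2n-\log n\log\log n .$$

**Layered tasks.** The states are divided into layers $0,\dots,T$. The first layer contains only the start and the last only the absorbing goal. Each action is an edge leading deterministically to the next layer. A *route* is a path from start to goal, and every state lies on a route. Any deterministic finite-horizon MDP with a fixed start has this form once time is included in the state and a final state is appended.

Rewards on edges are arbitrary. The discount $\gamma\le1$ satisfies $\gamma^T\ge1/2$, so the goal is within the effective horizon. A route is *optimal* if it maximizes the discounted reward. The *sparse reward* pays $1$ on entering the goal, and makes every route optimal.

A Markov policy $\pi$ visits each state or edge $z$ with some probability $p(z)$. The vectors $p$ obtained in this way are exactly the unit flows from start to goal.

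A *maze* of size $n$ is a layered task whose states are cells of $\{0,\dots,n\}^2$, with start $(0,0)$ and goal $(n,n)$. Its edges are all unit steps to the right or upward between states. Thus $T=2n$.

**Obstacles.** An obstacle is a set $B$ of states. The perturbed kernel redirects every transition into $B$ to an absorbing failure state. We call $B$ *avoidable* if some optimal route avoids it, and define
$$D(\pi,B):=-\log \mathbb P_\pi(\text{the route avoids }B).$$
Under the sparse reward, $e^{-D}$ is the ratio of perturbed to nominal return.

A *block* is the set of states of a maze inside an axis-parallel rectangle. Straight walls, as in the MiniGrid experiment of [1], are blocks. In every maze, a single reward-optimal policy achieves $D\le\log2$ against all avoidable blocks (Appx. A.2).

**Entropy-regularized RL.** Let $\hat p_{t,N}$ be the empirical distribution of the state at time $t$ in $N\ge2$ independent rollouts. For $N=\infty$, let it be the true distribution. Given temperatures $\alpha,\beta\ge0$, not both zero, the objective is
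$$\mathcal J_N(\pi)=\sum_{t<T}\gamma^t\,\mathbb E\big[r_t+\alpha\,\mathcal H(\hat p_{t,N})+\beta\,\mathcal H(\pi(\cdot\mid s_t))\big].$$
For $\gamma<1$, the normalized discounted state distribution has entropy $(1-\gamma)\sum_t\gamma^t\mathcal H(\hat p_{t,\infty})$ plus a constant. So the cases $\beta=0$, $\alpha=0$ and $\beta=\alpha$ of $\mathcal J_\infty$ are the state, policy and state-action entropy objectives of [1]. Finite $N$ gives the finite-trials objective of [4]. Here $N$ counts the rollouts in one entropy estimate, and there is no limit on the total number used in training. Throughout, $\pi^*$ is any maximizer of $\mathcal J_N$.

## 3 Obstacle Robustness of State Entropy Regularization

We first treat mazes, with exact and then estimated entropy. We then drop the geometry.

### 3.1 Walls in Mazes

**Theorem 3.1.** *Let $N=\infty$, $\alpha>0$ and $0\le\beta\le\alpha$. For every maze of size $n$, every reward and every avoidable block $B$,*
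$$D(\pi^*,B)\le\Phi(n)+C\log n .$$

The proof is in Appx. A.3. We fix an optimal route around $B$ and compare it with a family of detours taken by the policy. If the route is rarely visited, optimality forces the detours to be rarely visited too. Many rarely visited detours occupy many cells, while those of length $L$ must fit in an area $O(L^2)$.

The bound does not depend on the temperature. It also shows that adding policy entropy with $\beta=\alpha$, which loosens the kernel bound of [1], leaves the worst-case rate against obstacles unchanged.

### 3.2 Finitely Many Rollouts

**Theorem 3.2.** *Let $2\le N<\infty$, $\alpha>0$ and $\beta=0$. For every maze of size $n$, every reward and every avoidable block $B$:*

1. *If $\log N\ge\Phi(n)+C\log n$, then $D(\pi^*,B)\le\Phi(n)+C\log n$.*
2. *For every $N$, $D(\pi^*,B)\le\log N+C\sqrt n$.*
3. *If $\log N=(\theta/2+o(1))\log^2n$ for a fixed $\theta\in[0,1)$, then $D(\pi^*,B)\le n^{\sqrt{1-\theta}/2+o(1)}$.*

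Empirical entropy acts like Shannon entropy on probabilities above $1/N$, and like a quadratic penalty below $1/N$. The proof, in Appx. A.4, runs the detour argument in both ranges.

### 3.3 One Blocked State in a General Task

**Theorem 3.3.** *Let $N=\infty$, $\alpha>0$ and $\beta=0$. For every layered task with at most $S$ states, every reward and every avoidable state $v$,*
$$D(\pi^*,\{v\})\le\tfrac12\log^2S+C\log S\log\log S .$$

In a maze, planarity makes the detours meet the bypass at both ends. Here we instead assemble them from half-routes joined at $v$ (Appx. A.5).

## 4 Limitations of State Entropy Regularization

We now give examples matching each guarantee. All of them use the sparse reward, so robustness costs no nominal return.

### 4.1 No Choice of Temperatures Gives Polynomial Robustness

Let $Q$ be the route along the bottom row and up the right column. Let $\varrho(x,y)=n-x+y$ be the distance to the corner $(n,0)$. To form the maze $\mathcal M_n$, delete the cells outside $Q$ with $\varrho\equiv2\pmod4$, and then those lying on no route. Let $B_n$ be the block given by $\{n-1\}\times\{1,\dots,n\}$, a vertical wall with a gap at the bottom. The only route avoiding it is $Q$.

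```
# # # # # # # X G
# # # # # # . X o
# # # # # . . X o
# # # # . . . # o
# # # . . . # X o
# # . . . # . X o
# . . . # . . X o
. . . # . . . # o
I o o o o o o o o
```

*Figure 1: The maze $\mathcal M_8$, with start I and goal G. Deleted cells are marked #, the route $Q$ is marked o, and the states blocked at test time are marked X.*

**Theorem 4.1.** *In $\mathcal M_n$, for all temperatures $(\alpha,\beta)$ and all $2\le N\le\infty$,*
$$D(\pi^*,B_n)\ge\Phi(n)-C\log n .$$
*If $\alpha=0$, then $D(\pi^*,B_n)\ge cn$.*

Thus Theorem 3.1 gives the worst-case survival probability up to a factor $n^{O(1)}$. Even with both temperatures tuned to the maze, the regularized optimum falls short of the optimal robust return by a superpolynomial factor. The conclusion does not rely on collisions being fatal, because an agent that leaves the bottom row can never reach the gap.

In the proof (Appx. A.6), optimality ties the probability of each diagonal corridor to the traffic on the part of $Q$ that it cuts off. This yields a growth recurrence as one moves away from the corner.

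### 4.2 Robustness Requires Superpolynomially Many Rollouts

**Theorem 4.2.** *In $\mathcal M_n$, for all temperatures $(\alpha,\beta)$:*

1. *If $2\le N\le n^d$ for a fixed $d$, then $D(\pi^*,B_n)\ge c_d\sqrt n$, where $c_d>0$ depends only on $d$.*
2. *If $\log N\le(\theta/2+o(1))\log^2n$ for a fixed $\theta\in[0,1)$, then $D(\pi^*,B_n)\ge n^{\sqrt{1-\theta}/2-o(1)}$.*

The proof is also in Appx. A.6. Both parts match Theorem 3.2. Polynomially many rollouts approximate the *value* of the regularized objective well [1, 4]. Yet on the scale of $D$ they improve on two rollouts by only a constant factor in the worst case. The quasi-polynomial rate needs $N=n^{(1/2+o(1))\log n}$, and that many suffice.

### 4.3 One Blocked State and Two Blocked States

**Theorem 4.3.** *Let $N=\infty$, $\alpha>0$, $\beta=0$ and $\gamma=1$. There is a layered task with at most $S$ states, at most two actions per state, and an avoidable state $v$ such that*
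$$D(\pi^*,\{v\})\ge\tfrac12\log^2S-C\log S\log\log S .$$

The construction, in Appx. A.7, replaces each corridor by a bundle of parallel paths. The last result shows why the guarantees concern a single obstacle.

**Theorem 4.4.** *Let $N=\infty$ and let $n$ be even. There is a maze of size $n$ with an avoidable two-cell obstacle $B$ such that, for all temperatures,*
$$D(\pi^*,B)\ge(n/4-1)\log2 .$$
*In this maze, the uniformly random policy survives every avoidable two-cell obstacle with probability at least $1/16$.*

The two cells force the agent to combine the narrow halves of two different lanes, which both entropies discourage. The proof is in Appx. A.8.

## 5 Related Works

**Robust RL and regularization.** The closest work is [1], whose experiments motivate both our obstacle model and our study of rollouts. Its kernel bound builds on the analysis of policy entropy in [2]. Entropy over whole paths has also been proposed for robust routing [6]. For $\gamma=1$ this is our case $\alpha=0$, which has an exponential worst case. Mutti et al. [4] introduced the finite-trials objective and bounded the loss in objective value from ignoring the number of trials. Theorems 3.2 and 4.2 instead concern the robustness of the maximizer.

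**State entropy objectives.** State entropy maximization goes back to [3]. Other objectives have been designed to give better coverage of rarely reached states [7, 8, 9]. The closest technical precedent is due to Bai, Coester and Cosson [5], who maximize the sum of layer entropies on a *tree* for online graph traversal. Their Lemma 2.2 gives an explicit recursion for the maximizer, related to our inequality (8). Multiplying that recursion along a branch gives a quasi-polynomial lower bound on every leaf probability. When routes can merge, a quasi-polynomial bound on every state probability is false by Theorem 4.4, so our guarantees require a different argument. The comparison of lengths with area that we use follows the classical length–area method [10].

## 6 Conclusion

Against a single obstacle, state entropy replaces the exponential worst case of policy entropy by a quasi-polynomial one, and no mixture of the two does better. The full benefit requires quasi-polynomially many rollouts per estimate and can be lost with a second obstacle. These results are asymptotic and concern exact maximizers in deterministic layered tasks, with the plug-in entropy estimator. We do not give guarantees for stochastic dynamics, tasks with cycles, or nearest-neighbor estimators.

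## A Proofs

Unless stated otherwise, $p$ is the flow of $\pi^*$. For a path $R$, we write $R_t$ for its state in layer $t$ and $R_{t+1/2}$ for the following edge. Terms with a zero coefficient are omitted.

### A.1 Optimality conditions

Let $\eta(q)=-q\log q$ and $g(k)=(k+1)\log(k+1)-k\log k$. A state of probability $q$ contributes $\mathbb E\,\eta(\mathrm{Bin}(N,q)/N)$ to the expected empirical entropy. The derivative of this expression is $\log N-\psi(q)$, where
$$\psi(q):=\mathbb E\,g(X),\qquad X\sim\mathrm{Bin}(N-1,q).$$
For $N=\infty$ put $\psi=\log$. In both cases $\psi$ is increasing.

**Lemma A.1.** *For $2\le N<\infty$,*
$$\text{(a)}\ \ \log\max(1,Nq)\le\psi(q)\le1+\log(1+Nq),\qquad\text{(b)}\ \ 1-e^{-Nq/2}\le\psi(q)\le2Nq .$$

*Proof.* For (a), use $\log(1+k)\le g(k)\le1+\log(1+k)$ and Jensen's inequality, with $\mathbb EX\le Nq$ and $\mathbb E\frac1{1+X}\le\frac1{Nq}$. For (b), use $\mathbf 1_{k\ge1}\le g(k)\le2k$ for integers $k\ge0$, and $N-1\ge N/2$. ∎

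For a path $R$ from layer $t_-$ to layer $t_+$, define its *bonus*
$$G(R):=-\alpha\sum_{t_-<t<t_+}\gamma^t\psi(p(R_t))-\beta\sum_{t_-\le t<t_+}\gamma^t\log\pi^*(R_{t+1}\mid R_t).$$

**Lemma A.2.** *If $\beta>0$, every edge has positive flow. If $\alpha>0$ and $N=\infty$, every state does. Suppose that $R$ and $R'$ have the same endpoints, every edge of $R$ has positive flow, and $R'$ earns at least the reward of $R$. Then $G(R')\le G(R)$.*

*Proof.* The objective is a sum of concave functions of the flow. The policy entropy term of a state $s$ is a multiple of $\sum_e\eta(p(e))-\eta(p(s))$, where $e$ ranges over its outgoing edges.

Mix $p$ with weight $\epsilon$ of a flow of full support. By concavity, no term loses more than $O(\epsilon)$. If some edge is unused, then so is some edge out of a visited state, and the policy entropy term of that state gains order $\epsilon\log(1/\epsilon)$. For $N=\infty$, the state entropy term of an unvisited state gains the same order. This proves both positivity claims.

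Now move $\epsilon$ units of flow from $R$ to $R'$. The derivative of the objective at $\epsilon=0$ is the reward difference plus $G(R')-G(R)$, and it cannot be positive. ∎

### A.2 Blocks, and two benchmarks in Table 1

Let an optimal route $Q$ avoid the rectangle $[x_1,x_2]\times[y_1,y_2]$, whose corners we may take in $\{0,\dots,n\}^2$. Consider the first cell of $Q$ with $x\ge x_1$ and $y\ge y_1$. It has either $y=y_1$ and $x>x_2$, or $x=x_1$ and $y>y_2$. Exchanging the axes if needed, assume the former.

That cell is entered from below, so $x(Q_{t_0})>x_2$ at time $t_0=x_2+y_1$. Any route with $x>x_2$ at time $t_0$ has $y<y_1$ until then and $x>x_2$ afterwards. Every policy therefore survives with probability at least
$$\delta:=\mathbb P\big(x(s_{t_0})\ge x(Q_{t_0})\big).\tag{1}$$

*The robust benchmark.* The layerwise rightmost and leftmost of two routes are routes, and together they use the same edges as the original two. Hence there are a rightmost and a leftmost optimal route. The policy whose flow is their average is reward-optimal and has $\delta\ge1/2$ for every avoidable block.

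*Policy entropy.* If $\alpha=0$, Lemma A.2 gives $G(Q)\le G(R)$ for every route $R$. Averaging over $R\sim\pi^*$ gives $\frac12\log(1/\mathbb P(Q))\le2n\log2$, so $D=O(n)$. Theorem 4.1 gives the matching bound.

### A.3 Proof of Theorem 3.1

The argument covers the settings of both Theorem 3.1 and Theorem 3.2. Take $Q,t_0,\delta$ as in (1), and assume $\delta<1$.

**Step 1: detours.** For $u\in(0,1]$, let $P^u_t$ be the cell of layer $t$ with the largest abscissa $x$ such that $\mathbb P(x(s_t)\ge x)\ge u$.

The edge taken at time $t$ is determined by $Z=x(s_t)+x(s_{t+1})$, and its endpoints have abscissas $\lfloor Z/2\rfloor$ and $\lceil Z/2\rceil$. Quantiles commute with nondecreasing maps, so the corresponding quantile of $Z$ is an edge from $P_t^u$ to $P_{t+1}^u$. Thus $P^u$ is a route, and for uniform $u$ it has flow $p$.

Put $F_t=\mathbb P(x(s_t)\ge x(Q_t))$, so that $F_0=F_T=1$. For $u\in(\delta,1]$, let $t_-<t_0<t_+$ be the nearest layers on either side with $F_{t_\pm}\ge u$. Let $I(u)$ be the set of integers and half-integers strictly between them. Then:

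- **(P1)** $P^u$ meets $Q$ at $t_-$ and $t_+$, and uses only edges of positive flow.
- **(P2)** $I(u)$ grows with $u$, and $p(Q_\tau)<u$ for all $\tau\in I(u)$.
- **(P3)** Each state or edge $z$ is used, at a time in $I(u)$, by $P^u$ for a set of $u$ of measure at most $p(z)$.

For (P1), note that $x(P^u_t)-x(Q_t)$ is negative exactly when $F_t<u$, and changes by at most one per step. For (P2), note that $p(Q_t)\le F_t$, and that each edge in question has an endpoint in a layer of $I(u)$.

**Step 2: length and area.** Put $\lambda=\beta/\alpha$, $w_t=(1-\lambda)\gamma^t$ and $w_{t+1/2}=\lambda\gamma^t$. These weights are nonnegative. Since $\pi^*(R_{t+1}\mid R_t)=p(R_{t+1/2})/p(R_t)$, the quantity $-G(R)/\alpha$ equals $\sum_{t_-<\tau<t_+}w_\tau\psi(p(R_\tau))$ up to a term depending only on the first state of $R$.

Every part of $Q$ is optimal between its endpoints. So (P1) and Lemma A.2 give
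$$\sum_{\tau\in I(u)}w_\tau\,\psi(p(P^u_\tau))\le\sum_{\tau\in I(u)}w_\tau\,\psi(p(Q_\tau)).\tag{2}$$

Define the length
$$L(u):=\sum_{\tau\in I(u)}w_\tau=\lambda\gamma^{t_-}+\sum_{t_-<t<t_+}\gamma^t .$$
It is nondecreasing, lies in $[1/2,2n]$, and satisfies $t_+-t_-\le4L(u)$.

Fix $u'$, with endpoints $t_\pm$. For $u\le u'$, the part of $P^u$ over $I(u)$ lies in the rectangle spanned by $Q_{t_-}$ and $Q_{t_+}$. At each time $\tau$, this rectangle contains at most $2(t_+-t_-)\le8L(u')$ states or edges. By (P3),
$$\int_\delta^{u'}\sum_{\tau\in I(u)}\frac{w_\tau}{p(P^u_\tau)}\,du\le8L(u')^2.\tag{3}$$

**Step 3: an integral inequality.** Let $u_0=\max(\delta,1/N)$. It is positive, because $\delta\ge p(Q_{t_0})>0$ when $N=\infty$. Write $u=u_0e^\sigma$ with $0<\sigma\le\bar\sigma:=\log(1/u_0)$. Regard $L$ as a function of $\sigma$, and set
$$A(\sigma):=\int_0^\sigma L,\qquad \kappa:=A/L,\qquad\text{so that}\quad d\sigma=\kappa\,d\log A .$$
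By (P2), a time $\tau$ can belong to $I(u)$ only at levels $u>p(Q_\tau)$. Hence
$$A(\sigma)\le\sum_{\tau\in I(u)}w_\tau\log\frac u{\max(p(Q_\tau),u_0)}\le2L+\sum_{\tau\in I(u)}w_\tau\log\frac u{p(P^u_\tau)} .$$
For $N=\infty$, the second inequality follows directly from (2). For finite $N$, it follows from (2) and the bounds $\log(Nq)\le\psi(q)\le2+\log(N\max(q,u_0))$ of Lemma A.1(a).

Jensen's inequality now gives $\sum_\tau w_\tau u/p(P^u_\tau)\ge Le^{\kappa-2}$. Substituting in (3), and using $8e^2<60$,
$$\int_0^\sigma e^{\kappa}\,dA\le60L(\sigma)^2.\tag{4}$$
Since $L$ is nondecreasing, the left side is at least $\int_0^{A(\sigma)}e^{a/L(\sigma)}da=L(\sigma)(e^{\kappa(\sigma)}-1)$. Thus $\kappa\le\log(1+60L)$. As $\kappa\le1$ whenever $L\ge A$, we obtain
$$A(\bar\sigma)\le2n\log(1+120n),\qquad\kappa\le\log A+5\ \text{ whenever }A\ge1.\tag{5}$$

**Step 4: summing over scales.** Let $K=\lfloor\log A(\bar\sigma)\rfloor$. By (5), $K\le\log n+\log\log n+O(1)$. If $K\le2$, then $\bar\sigma\le2A(\bar\sigma)=O(1)$, so assume $K\ge3$.

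Define $\sigma_k$ by $A(\sigma_k)=e^k$ for $0\le k\le K$. For $k<K$, let
$$h_k:=\sigma_{k+1}-\sigma_k=\int_k^{k+1}\kappa\,d\log A\le k+6 .$$
We also have $\sigma_0\le2$ and $\bar\sigma-\sigma_K\le K+6$.

For $k\le K-2$, monotonicity of $L$ gives $h_{k+1}L(\sigma_{k+1})\le e^{k+2}$. By Jensen's inequality and (4),
$$e^{k+h_k}\le\int_{\sigma_k}^{\sigma_{k+1}}e^\kappa\,dA\le60\,e^{2k+4}/h_{k+1}^2 .$$
So the nonnegative numbers $\xi_k:=k+9-h_k$ satisfy $\xi_k\ge2\log h_{k+1}$.

Take $1\le k\le K-2$. If $h_{k+1}\ge k/2$, then $\xi_k\ge2\log k-2$. Otherwise $\xi_{k+1}\ge k/2+10\ge4\log(k+1)$. In both cases,
$$\min(\xi_k,2\log k)+\big(\xi_{k+1}-2\log(k+1)\big)^+\ge2\log k-2 .$$
Summing, and using $\min(\xi,a)+(\xi-a)^+=\xi$, gives $\sum_{k<K}\xi_k\ge2K\log K-O(K)$. Therefore
$$\log(1/u_0)=\bar\sigma\le\tfrac12K^2-2K\log K+O(K)\le\Phi(n)+C\log n.\tag{6}$$
For $N=\infty$ we have $u_0=\delta$, and the theorem follows from (1). ∎

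### A.4 Proof of Theorem 3.2

If $\log N$ exceeds the right side of (6), then $u_0=\delta$, which proves part 1. If $\delta\ge1/N$, parts 2 and 3 are immediate. So assume $\delta<1/N$, and let $\ell$ be the value of $L$ at level $u=1/N$. We claim that
$$\log\frac1{N\delta}\le C\sqrt\ell .$$

For $u\in(\delta,1/N]$, put $V(u)=\sum_{t\in I(u)}w_t\,p(Q_t)/u$. Lemma A.1(b) gives $\psi(q)\ge Nq/3$ for $q\le1/N$. Hence (2) implies
$$\sum_{t\in I(u)}w_t\min\big(p(P_t^u)/u,\,1\big)\le6V(u).$$
In particular $V>0$. By the Cauchy–Schwarz inequality,
$$\sum_{t\in I(u)}w_t\frac u{p(P_t^u)}\ge\frac{L(u)^2}{6V(u)}-L(u).$$
Moreover $\int_\delta^{u'}V(u)\,du/u\le L(u')$, by (P2) and $\int_q^\infty qu^{-2}du\le1$.

Fix $\Lambda\in\{\frac12,1,2,4,\dots\}$. Let $J$ be a closed subinterval of $(\delta,1/N]$ on which $\Lambda\le L<2\Lambda$, and let $h=\int_Jdu/u$. Cauchy–Schwarz gives $\int_J du/(uV)\ge h^2/(2\Lambda)$. Then (3) yields
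$$\Lambda h^2/12-2\Lambda h\le32\Lambda^2,$$
so $h\le C\sqrt\Lambda$. Summing over $\Lambda\le\ell$ proves the claim, and shows in particular that $\delta>0$. Part 2 follows because $\ell\le2n$.

For part 3, return to Step 3, where now $\bar\sigma=\log N$ and $L\ge\ell$ throughout. Put $\ell'=\max(\ell,1)$. The range of $\sigma$ on which $A<\ell'$ has length at most $2$. By (5),
$$\log N\le2+\int_{\log\ell'}^{\log(2n\log(1+120n))}(k+5)\,dk=\tfrac12\log^2n-\tfrac12\log^2\ell'+o(\log^2n).$$
Hence $\ell\le n^{\sqrt{1-\theta}+o(1)}$, and the claim gives part 3. ∎

### A.5 Proof of Theorem 3.3

Let $v$ lie in layer $t_0$, and let $Q$ be an optimal route avoiding it. Put $\delta=1-p(v)\ge p(Q_{t_0})>0$, and assume $\delta<1$. For $u\in(\delta,1]$, let $t_-<t_0<t_+$ be the nearest layers with $p(Q_{t_\pm})\ge u$. This defines $I(u)$ and gives (P2).

Choose $\delta=u_0<\dots<u_m=1$ so that $t_-$ has a constant value $t_i$ on $(u_{i-1},u_i]$. The random route visits both $Q_{t_i}$ and $v$ with probability at least $u_i-\delta$. Realize it on an atomless probability space. We can then choose successively disjoint events $E_i$, of probability $u_i-u_{i-1}$, on which it visits both states. Indeed, the earlier events use only $u_{i-1}-\delta$ in total.

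Assign the levels in $(u_{i-1},u_i]$ to routes according to their probability within $E_i$, and keep the part of each route from $Q_{t_i}$ to $v$. Construct paths from $v$ to $Q_{t_+}$ in the same way. Join the two halves to form $P^u$. Property (P1) is clear. Property (P3) holds because the events are disjoint and the halves share no layer other than $t_0$.

Thus (2) holds, and (3) holds with right side $S$. Step 3 of Appx. A.3 gives $L(e^\kappa-1)\le8S$. It follows that $A\le8S$, that $\kappa\le\log(1+16S)$, and that $e^\kappa\le(8S/A)(1+\kappa)$. Therefore
$$\log\frac1\delta\le2+\int_0^{\log(8S)}\big(\log(8S)-k+\log\log S+C\big)\,dk=\tfrac12\log^2S+O(\log S\log\log S).\qquad∎$$

### A.6 Proofs of Theorems 4.1 and 4.2

Write $D=D(\pi^*,B_n)$ and $\delta=e^{-D}=\mathbb P(Q)$. We may assume $\delta>0$.

**Step 1: corridors.** For $k\ge1$, corridor $k$ consists of the states outside $Q$ with $|\varrho-4k|\le1$. A route other than $Q$ leaves $Q$ once and stays in a single corridor $k$ until it returns. It leaves by an upward step and returns by a rightward step, so it visits every cell of $Q$ with $\varrho\ge4k$.

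Let $\mu_k$ be the probability of using corridor $k$, and let $m_k=\delta+\mu_1+\dots+\mu_k$. Then
$$p(Q_t)\ge m_{\lfloor|t-n|/4\rfloor}.$$
Let $K=\lfloor n/4\rfloor$. For $0\le i<K$, let $\omega_i\in[3,8]$ be the sum of $\gamma^t$ over the seven or eight times with $\lfloor|t-n|/4\rfloor=i$. For $1\le k\le K$, put
$$M_k=\sum_{i<k}\omega_i,\qquad a_k=\frac1{M_k}\sum_{i<k}\omega_i\,\psi(m_i).$$
The sequence $a_k$ is nondecreasing.

Take $k$ with $\max(1,2D)\le k\le K$. Let $R$ be the part of $Q$ from $(n-4k,0)$ to $(n,4k)$. Let $R'$ be a staircase through the cells $(n-4k+i,i)$ for $0\le i\le4k$. Its first and last pairs of moves go up and then right. In each of the other $4k-2$ pairs, both orders stay in corridor $k$, and we choose the one whose first move is less likely.

The policy entropy term of $G(R')$ is at least $\beta(2k-1)\log2\ge\beta k\log2$. That of $G(R)$ is at most $\beta D\le\beta k/2$. For $\alpha=0$ this contradicts Lemma A.2, so $2D>K$. This proves every assertion in that case.

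Now let $\alpha>0$. Each interior state of $R'$ has probability at most $\mu_k$, so Lemma A.2 gives
$$\psi(\mu_k)\ge a_k\qquad\text{for }\max(1,2D)\le k\le K.\tag{7}$$

**Step 2: a dichotomy.** We show that for each integer $j$ with $C\le j\le K/2$, at least one of the following holds:
$$\text{(i)}\ \ D\ge c\sqrt j,\qquad\qquad\text{(ii)}\ \ \min(D,\log N)\ge\Phi(n)-\Phi(j)-C\log n .$$
We may assume $D\le j/8$, so that (7) holds for $j/4\le k\le K$.

*Case 1: $N<\infty$ and $a_j<1$.* The indices from $\lfloor j/2\rfloor$ to $j-1$ carry at least $3/16$ of the weight $M_j$, and $\psi\ge0$. Hence $\psi(m_{\lfloor j/2\rfloor})<6$, and Lemma A.1(a) gives $Nm_{\lfloor j/2\rfloor}\le e^6$.

In the range $Nq\le e^6$, Lemma A.1(b) gives $\psi(q)\ge cNq$. Together with (7) and $\psi(\mu_k)\le2N\mu_k$, this yields an absolute $c_1>0$ with
$$\mu_k\ge\frac{c_1}j\sum_{i<k}m_i\qquad\text{for }j/4\le k\le j/2 .$$
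Let $h=\lceil\sqrt{j/c_1}\rceil$, and suppose $j/4\le k\le j/2-2h$. Each of $\mu_{k+h+1},\dots,\mu_{k+2h}$ is at least $c_1hm_k/j$, so $m_{k+2h}\ge2m_k$. The sequence $m_k$ lies in $[\delta,1]$ and doubles $\Omega(\sqrt j)$ times. This proves (i).

*Case 2: $N=\infty$ or $a_j\ge1$.* Let $\nu=N$ if $N$ is finite, and $\nu=1$ otherwise. For $k\ge j$ we have $\nu\mu_k\ge e^{a_k-3}$. For $N=\infty$ this follows from (7). For finite $N$, (7) and Lemma A.1 give first $2N\mu_k\ge1$, and then $e^{a_k}\le e(1+N\mu_k)\le3eN\mu_k$.

Put $\epsilon_k=\omega_k/M_{k+1}\le3/k$. Since $\psi(m_k)\ge\log(\nu m_k)$, for $j\le k<K$ we get
$$a_{k+1}=(1-\epsilon_k)a_k+\epsilon_k\psi(m_k)\ge(1-\epsilon_k)a_k+\epsilon_k\Big(\log\sum_{i=j}^ke^{a_i}-3\Big).\tag{8}$$

Let $f(k)=\log k-\log\log k-9$, which is positive and increasing for $k\ge j$. Define
$$b_k=a_j+\sum_{2j\le i<k}\epsilon_if(i).$$
We prove by induction that $a_k\ge b_k$ for $j\le k\le K$. For $k\le2j$, this holds because $a_k$ is nondecreasing.

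For the step from $k\ge2j$, consider the integers $i\in[k-k/\log k,\,k]$. There are at least $k/\log k$ of them, and all are at least $k/2\ge j$. Each satisfies
$$b_k-b_i\le\frac k{\log k}\cdot\frac6k\cdot\log k=6 .$$
By the induction hypothesis, the bracket in (8) is at least $b_k+f(k)$. Hence $a_{k+1}\ge b_{k+1}$.

Since $\epsilon_i=\log(M_{i+1}/M_i)+O(i^{-2})$, we have $\sum_{1\le i<k}\epsilon_i=\log k+O(1)$. Summation by parts against the monotone function $f\le\log n$ gives
$$a_K-a_j\ge\sum_{2j\le i<K}\frac{f(i)}i-O(\log n)=\Phi(n)-\Phi(j)-O(\log n).$$
On the other hand, $a_K-a_j\le\psi(1)-\psi(\delta)\le2+\min(D,\log N)$, using Lemma A.1(a) when $N$ is finite. This proves (ii).

**Step 3: choosing $j$.** For Theorem 4.1, take $j=\lceil\log^5n\rceil$. Then $c\sqrt j\ge\Phi(n)$ and $\Phi(j)=O(\log n)$, so either alternative suffices.

For part 1 of Theorem 4.2, take $j=\lfloor\epsilon n\rfloor$. Then $\Phi(n)-\Phi(j)=(1+o(1))\log(1/\epsilon)\log n$. If $\epsilon$ is small enough in terms of $d$, then (ii) fails, so (i) holds.

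For part 2, take $j=\lfloor n^{\sqrt{1-\theta}-\epsilon}\rfloor$ with any small fixed $\epsilon>0$. Again (ii) fails for large $n$, so (i) holds. ∎

### A.7 Proof of Theorem 4.3

Put $\ell=\log S$, $j_1=\lceil\ell^4\rceil$ and $j_{k+1}=\lceil(1+1/\ell)j_k\rceil$. Let $j_K$ be the last term that is at most $S/\ell^4$. Then $K=O(\ell^2)$.

Take a path $q_{j_K}\to\dots\to q_1\to q_0\to\text{goal}$, and a state $v$ in the layer of $q_0$ with an edge to the goal. Let $W_k$ be the largest power of two not exceeding $S/(\ell^3j_k)$. A second action at $q_{j_k}$ leads to the root of a complete binary tree with $W_k$ leaves. Each leaf is joined to $v$ by its own path, of the length dictated by the layers. The number of states is at most $j_K+3+\sum_kj_kW_k\le S$.

The survival probability is $e^{-D}=p(q_0)$, and we may assume $D\le\ell^2$. Put
$$a_k=\frac1{j_k}\sum_{i<j_k}\log p(q_i)\in[-D,0],\qquad\zeta_k=\log\frac{p(q_{j_k})}{W_k}\in[-2\ell^2,0].$$
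Apply Lemma A.2 between $q_{j_k}$ and the goal, with $R$ passing through $q_0$ and $R'$ through the least likely leaf. All but at most $2\ell$ of the $j_k$ interior states of $R'$ have probability at most $e^{\zeta_k}$. So $j_ka_k\le(j_k-2\ell)\zeta_k$, which gives $\zeta_k\ge a_k-1$.

Since $p(q_i)=p(q_{j_k})$ for $j_k\le i<j_{k+1}$,
$$a_{k+1}-a_k\ge(1-j_k/j_{k+1})(\log W_k-1).$$
Finally, $1-j_k/j_{k+1}=(1-O(1/\ell))\log(j_{k+1}/j_k)$. Summing over $k$,
$$D\ge a_K-a_1\ge\big(1-O(1/\ell)\big)\int_{j_1}^{j_K}\Big(\log\frac S{\ell^3j}-2\Big)\frac{dj}j=\tfrac12\ell^2-O(\ell\log\ell).\qquad∎$$

### A.8 Proof of Theorem 4.4

Write $[t,z]$ for the cell with $x+y=t$ and $x-y=z$. The states are:

- $[0,0]$, $[n,0]$ and $[2n,0]$;
- $[t,\pm2]$ for even $t$ with $0<t<2n$;
- $[t,1]$ for odd $t\ne n+1$, and $[t,-1]$ for odd $t\ne n-1$, with $0<t<2n$;
- $[t,-3]$ for odd $t\in[3,n-1]$, and $[t,3]$ for odd $t\in[n+1,2n-3]$.

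Routes are of three kinds: those with $z>0$ between start and goal, those with $z<0$, and a unique crossing route through $[n-1,1],[n,0],[n+1,-1]$. Let their probabilities be $q_+,q_-,\delta$. Only the crossing route avoids $B=\{[n,2],[n,-2]\}$. We may assume $\delta=e^{-D}>0$.

Suppose $q_+\le q_-$. Let $R$ be the part of the crossing route from $[n-1,1]$ to the goal. Let $R'$ join the same endpoints through $z>0$. At each of the $n/2-2$ odd times in $[n+3,2n-3]$, let it take the less likely of $[t,1]$ and $[t,3]$.

For $n<t<2n$, we have $p(R_t)=q_-+\delta\ge q_+\ge p(R'_t)$. At each of the odd times above, $p(R'_t)\le q_+/2$, and the action leading to $R'_t$ has probability at most $1/2$. Layer $n$ contributes at most $\alpha D$ to $G(R)$, and the policy entropy term of $G(R)$ is at most $\beta D$. By Lemma A.2,
$$0\ge G(R')-G(R)\ge(\alpha+\beta)\Big(\tfrac12(n/2-2)\log2-D\Big).$$
If $q_-<q_+$, the same computation applies between the start and $[n+1,-1]$, with $R'$ passing through $z<0$ and making its choices at the odd times in $[3,n-3]$. In both cases $D\ge(n/4-1)\log2$.

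The uniformly random policy chooses each kind of route with probability at least $1/4$. Given the kind, its remaining choices are independent fair coins, each affecting one layer. Fix a route avoiding two given cells. With probability at least $1/16$, the policy chooses a route of the same kind that agrees with it in the layers of those cells, and so avoids them too. ∎
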